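# Which Signals Allow Correlated Equilibria to Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players repeatedly play a finite game and observe real-valued, payoff-irrelevant signals. Each chooses a logit response to all past periods in which her signal was similar. Signals have a smooth, strictly affiliated density satisfying an integrability condition, and similarity is sufficiently fine. Suppose that, up to relabeling, the signals are a normal state plus i.i.d. normal noise. Then in every game, play almost surely does not converge to signal-dependent behavior. No other density in the class has this property. For every other density, each regular equilibrium of each game is approximately learned with positive probability, at high logit precision, after actions are duplicated and payoffs are perturbed by an arbitrarily small amount.

## 1. Introduction

In a correlated equilibrium, players attach meaning to signals that do not affect payoffs. That meaning has to come from experience. With a continuum of signals experience never repeats itself, so players must pool similar signals.

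Börgers and Mailath (*Similarity-Based Learning and Similarity Equilibria*) ask whether such learning favors Nash equilibria over correlated equilibria. They find that it does in $2\times2$ games with two strict equilibria, if memory is finite and the finitely many signals are suitably connected.

This paper determines the signal distributions for which such a selection holds in *all* finite games, with any number of players. The model is a variant of theirs:

- Signals are real numbers with a smooth, strictly affiliated density (Assumptions 1 and 2).
- The signals similar to a given one form a short interval. Neither symmetry nor transitivity is required.
- Memory is infinite, and choice is logit.

### Findings

1. Almost surely, any limit of learning is a logit similarity equilibrium.
2. Let signals be, up to relabeling, a normal state plus i.i.d. normal noise. Fix any game and any logit precision. If similarity is fine enough, convergence to signal-dependent behavior has probability zero.
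3. Take any other signal distribution, any game, and any regular equilibrium of the game with signals. After duplicating actions and perturbing payoffs arbitrarily little, learning converges with positive probability to a profile close to that equilibrium. This requires high precision and, given the precision, fine similarity.

Thus the standard normal information structure of global games is the only one in this class under which learning excludes signal-dependent limits in every game.

Finding 2 comes from regression to the mean. If signals have correlation $\rho$ and all opponents translate their strategies by $\delta$, a player translates her response by $\delta/\rho$, whatever her payoffs. Any other distribution contains two feedback loops that amplify shifts by different factors. These can be played off against each other to hold a threshold in place, and one such threshold suffices to stabilize the rest.

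### Related Literature

- Learning from similar cases goes back to Gilboa and Schmeidler (*Quarterly Journal of Economics*, 1995) and, in games, to Steiner and Stewart (*Theoretical Economics*, 2008). Smoothed fictitious play is due to Fudenberg and Kreps (*Games and Economic Behavior*, 1993).
- Koch (*Evolution and Correlated Equilibrium*, Bonn Discussion Paper 14/2008) shows that outcomes outside the convex hull of Nash equilibria can be dynamically stable. Hoffman, Yoeli, Dalkiran and Nowak (*Why Norms Are Categorical*, working paper, 2018) show that noise impedes coordination on continuous signals.
- Translating strategies is a device from global games; see Frankel, Morris and Pauzner (*Journal of Economic Theory*, 2003), who assume strategic complementarities. Differentiating a steady state to prove its instability is the idea of Casten and Holland (*Journal of Differential Equations*, 1978) and Matano (*Publications of RIMS*, 1979).
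- Lemma 4 is a nonconvergence result in the tradition of Pemantle (*Annals of Probability*, 1990) and Benaïm and Raimond (*Annals of Probability*, 2005). Its proof compares two trajectories, as do Jin, Ge, Netrapalli, Kakade and Jordan (*ICML*, 2017).
- The identity for the Gaussian copula in Lemma 6 is central to Mossel and Neeman (*Journal of the European Mathematical Society*, 2015).
- Govindan and Wilson (*PNAS*, 2005) and Govindan, Laraki and Pahl (*O'Neill's Theorem for Games*, arXiv:2312.03392) use duplicate strategies and small payoff perturbations to reshape the set of Nash equilibria. Here the same operations are used to control stability under a fixed learning rule.

### Future Work

Finding 2 restricts the limits of learning and does not assert convergence. Exact best responses, finite memory and multidimensional signals are not covered.

## 2. Similarity Equilibrium

There are $n\ge2$ players. Player $i$ has a finite action set $A^i$, a utility function $u^i$, and a signal $\theta^i\in(0,1)$. Signals are measured by their quantiles, so their joint density $f$ has uniform marginals. The density of $(\theta^i,\theta^j)$ is $f_{ij}$. Two assumptions hold throughout.

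**Assumption 1.** *$f$ is positive and $C^2$ on $(0,1)^n$, and $\partial_i\partial_j\log f>0$ for $i\ne j$.*

**Assumption 2.** *For every compact $J\subset(0,1)$ and every set $I$ of one or two players, $\sup_{\theta^I\in J^I}\big(f+\sum_{i\in I}|\partial_if|\big)$ is integrable in the remaining signals.*

**Definition.** Let $\Phi$ be the standard normal distribution function. The density $f$ is *symmetric Gaussian* if, for some $\rho\in(0,1)$, the normal scores $x^i=\Phi^{-1}(\theta^i)$ are distributed as
$$x^i=\sqrt\rho\,\omega+\sqrt{1-\rho}\,\epsilon^i,$$
where $\omega,\epsilon^1,\dots,\epsilon^n$ are independent standard normal variables.

Such densities satisfy both assumptions.

An *upper event* for player $i$ is an event $E=\{\theta^j>c_j\ \forall j\in I\}$, where $I$ is a nonempty set of her opponents and $c_j\in(0,1)$.

**Lemma 1.**
(a) *$f_{ij}$ is bounded on $(0,1)\times J$ for compact $J\subset(0,1)$.*
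(b) *For an upper event, $H(y,c)=\mathbb P[E\mid\theta^i=y]$ is $C^1$, and $\partial_yH>0$.*

*Proof.* Marginals of a log-supermodular density are log-supermodular, and increasing functions have nonnegative covariance under such a density (Karlin and Rinott, *Journal of Multivariate Analysis*, 1980).

(a) By Assumption 2, $f_{ij}$ is continuous. For $x\ge\frac12$ and $y'\ge y$,
$$f_{ij}(x,y)f_{ij}(\tfrac12,y')\le f_{ij}(\tfrac12,y)f_{ij}(x,y').$$
Integrating over $y'$ gives $f_{ij}(x,y)\le f_{ij}(\frac12,y)/\mathbb P[\theta^j>y\mid\theta^i=\frac12]$. For $x\le\frac12$ use $y'\le y$.

(b) Assumption 2 gives continuous differentiability. It also gives $\partial_yH=\operatorname{Cov}(1_E,\psi)$ conditional on $\theta^i=y$, where $\psi=\partial_i\log f(y,\cdot)$. Take a smooth nonzero $\chi\ge0$ with compact support in $E$. By Assumption 1, $\psi-\eta\chi$ is increasing for small $\eta>0$. Hence $\operatorname{Cov}(1_E,\psi)\ge\eta\operatorname{Cov}(1_E,\chi)>0$. ∎

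A *similarity structure* assigns measurably to each signal $\theta$ of player $i$ an interval $s^i(\theta)\subset(0,1)$ containing $\theta$. The lengths $|s^i(\theta)|$ are bounded away from zero. Their supremum is the *mesh*.

A strategy is a measurable map $\sigma^i:(0,1)\to\Delta(A^i)$. A profile is *signal-dependent* if some $\sigma^i$ is not almost everywhere constant. Profiles of functions are treated as vector-valued functions on $(0,1)$, with $L^1$, $L^2$ and $L^\infty$ norms $\|\cdot\|_1$, $\|\cdot\|$ and $\|\cdot\|_\infty$. Three maps will be used:

- $\Gamma(\sigma)^i(\theta)\in\mathbb R^{A^i}$ lists the expected payoffs of $i$'s actions against $\sigma^{-i}$, given $\theta^i=\theta$.
- $(S\pi)^i(\theta)$ is the average of $\pi^i$ over $s^i(\theta)$.
- $\Lambda(\pi)^i(\theta)$ gives action $a$ probability proportional to $\exp(\beta\pi^i_a(\theta))$. The number $\beta>0$ is the *precision*.

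**Definition.** A profile $\sigma$ is a *(logit) similarity equilibrium* if $\sigma=\Lambda(S\Gamma(\sigma))$.

This is Börgers and Mailath's concept with logit choice. Signal-independent similarity equilibria are the logit equilibria of the game without signals. Their accumulation points as $\beta\to\infty$ are Nash equilibria.

The counterpart of a strict correlated equilibrium for a continuum of signals is the following.

**Definition.** Let $\tau$ be a pure profile with finitely many *cutoffs*. At cutoff $k$, located at $\theta_k$, its owner's action changes from $a_k^-$ to $a_k^+$. The profile is a *regular equilibrium* if, according to $\Gamma(\tau)$:

(i) outside any neighborhood of her cutoffs, each player's action beats her other actions by a margin bounded away from zero;

(ii) at $\theta_k$ the best replies are exactly $a_k^-$ and $a_k^+$, and the gain $g_k(\theta)$ from $a_k^+$ over $a_k^-$ satisfies $g_k'(\theta_k)>0$.

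The action distribution of a regular equilibrium is a correlated equilibrium. Actions will be identified with unit vectors, and $e_k=a_k^+-a_k^-$.

## 3. Similarity Equilibrium (Example)

Börgers and Mailath discuss Aumann's game:

| | A | B |
|---|---|---|
| A | 2,7 | 6,6 |
| B | 0,0 | 7,2 |

Player 1 prefers $A$ if her opponent plays $A$ with probability above $1/3$. For player 2 the critical probability is $2/3$.

Let $f$ be symmetric Gaussian and put $c=\Phi^{-1}(2/3)\sqrt{(1-\rho)/(1+\rho)}$. There is a regular equilibrium in which player 1 plays $A$ when $x^1>-c$ and player 2 plays $A$ when $x^2>c$.

If one cutoff moves by $\delta$, the other player's best-reply cutoff moves by $\delta/\rho$. Lemma 3 extends this instability to every signal-dependent similarity equilibrium of every game, once similarity is fine.

## 4. Similarity-Based Learning

Signal profiles $\theta_1,\theta_2,\dots$ are drawn independently from $f$. In period $t+1$, player $i$:

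- sees her current signal $\theta$;
- computes each action's average payoff against her opponents' play in the periods $r\le t$ with $\theta^i_r\in s^i(\theta)$;
- chooses by logit, independently of the others.

Formally, put
$$\xi^i_r(\theta)=\frac{1\{\theta_r^i\in s^i(\theta)\}}{|s^i(\theta)|}\,u^i(\cdot,a_r^{-i}),\qquad z_t=\frac1t\sum_{r\le t}\xi_r .$$
Define $d_t$ like $z_t$, with $1$ in place of $u^i$. The estimated payoffs are $\pi_t=z_t/d_t$, set to zero where there are no observations. The profile used in period $t+1$ is $\sigma_{t+1}=\Lambda(\pi_t)$.

Learning *converges to* $\sigma$ if $\|\sigma_t-\sigma\|_1\to0$.

Given the past, $\xi_{t+1}$ has expectation $F(\pi_t)$, where $F=S\circ\Gamma\circ\Lambda$. One can write
$$F(\pi)^i=S\,\mathbb E\big[W^i\big((\pi^j(\theta^j))_{j\ne i}\big)\bigm|\theta^i\big],\tag{1}$$
where $W^i$ is smooth and bounded, with bounded first and second derivatives.

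## 5. Similarity-Based Learning and Similarity Equilibrium

**Proposition 1.** *Almost surely, if learning converges to $\sigma$, then $\sigma$ is a similarity equilibrium and $z_t\to S\Gamma(\sigma)$ uniformly.*

The proof uses a uniform law of large numbers.

**Lemma 2.** *Let the profiles $\sigma_r$ depend on the past in any way, and put $N_t=\sum_{r=t_0+1}^t(\xi_r-S\Gamma(\sigma_r))$. For every $\eta>0$ there are $C,c>0$ such that, conditional on any history of any length $t_0\le t$,*
$$\mathbb P\big[\|N_t\|_\infty>\eta t\big]\le Ce^{-ct}.$$
*The same holds with $1$ in place of $u^i$. In particular, $d_t\to1$ uniformly almost surely.*

*Proof.* Fix $i$, an action profile $b$ of her opponents, and $x\in[0,1]$. Count the periods in $(t_0,t]$ with $\theta_r^i\le x$ and $a_r^{-i}=b$. The count minus its compensator is a martingale with increments bounded by one. Apply Azuma's inequality at the points $x$ of a finite grid.

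The count is increasing in $x$ and the compensator is $t$-Lipschitz in $x$. With a fine grid, the bound therefore extends to all intervals at once. Each entry of $N_t$ is a linear combination of such interval discrepancies, with bounded coefficients. The last assertion follows by Borel–Cantelli. ∎

*Proof of Proposition 1.* The map $\Gamma$ is Lipschitz in $L^1$, and $S$ is bounded from $L^1$ to $L^\infty$. So $S\Gamma(\sigma_t)\to S\Gamma(\sigma)$ uniformly. By Lemma 2, $z_t$ and $\pi_t$ have the same limit. Now pass to the limit in $\sigma_{t+1}=\Lambda(\pi_t)$. ∎

## 6. Similarity-Based Learning and Equilibrium Selection

**Proposition 2 (Symmetric Gaussian signals).** *Let $f$ be symmetric Gaussian. For every finite game and every $\beta>0$ there is $h>0$ such that, for every similarity structure with mesh at most $h$,*
$$\mathbb P[\text{learning converges to a signal-dependent profile}]=0 .$$

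**Definition.** An *$\varepsilon$-copy* of a game has action sets $A^i\times B^i$, with $B^i$ finite, and utilities satisfying $|\tilde u^i(a,b)-u^i(a)|\le\varepsilon$ for all $i,a,b$.

**Proposition 3 (All other signals).** *Let $f$ satisfy Assumptions 1 and 2 and not be symmetric Gaussian. Take any finite game, any regular equilibrium $\tau$, and any $\varepsilon>0$. There are an $\varepsilon$-copy and a number $\beta_0$ with the following property.*

*For every $\beta\ge\beta_0$ there is $h>0$ such that, for every similarity structure with mesh at most $h$, learning in the copy converges with positive probability to a profile whose marginals on the sets $A^i$ are within $\varepsilon$ of $\tau$ in $L^1$.*

**Corollary.** *Under Assumptions 1 and 2, the conclusion of Proposition 2 holds if and only if $f$ is symmetric Gaussian. With two players and any other $f$, it already fails in a $4\times4$ game.*

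- With three or more players, normality is not enough. A normal state observed with independent normal noise of unequal variances falls under Proposition 3.
- In the example, add $\eta\chi_1(\theta^1)\chi_2(\theta^2)$ to $f$. Let each $\chi_i$ be smooth and nonzero, with integral zero and compact support on one side of $i$'s cutoff. For small $\eta\neq0$ the assumptions still hold and $\Gamma(\tau)$ is unchanged, but Proposition 3 now applies.
- The copy is tailored to $f$ and $\tau$. Proposition 3 makes no claim about learning in the unperturbed game.

## 7. Proof of Proposition 2

Work in the Hilbert space $\mathcal H=L^2$ of payoff profiles. The operator $S$ has a bounded kernel. By (1) and the Cauchy–Schwarz inequality, $F$ is differentiable on $\mathcal H$ with a Lipschitz derivative. Each $F'(\pi)$ is compact and maps into $L^\infty$.

Call a fixed point $\pi$ of $F$ *unstable* if $F'(\pi)$ has an eigenvalue with real part greater than one.

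**Lemma 3.** *Let $f$ be symmetric Gaussian, and fix the game and $\beta$. If the mesh is small enough, every nonconstant fixed point of $F$ is unstable.*

*Proof.* Suppose not. Put $G=\Gamma\circ\Lambda$. There are operators $S_m$ with mesh tending to zero and nonconstant $\pi_m=S_mG(\pi_m)$ that are not unstable. We use three facts.

(a) The $S_m$ are dominated by the uncentered Hardy–Littlewood maximal operator, so they are uniformly bounded on $\mathcal H$. They converge to the identity on uniformly continuous functions. Hence they converge strongly, and uniformly on compact sets.

(b) In normal scores,
$$G(\pi)^i(x)=\mathbb E\,W^i\big((\pi^j(\rho x+Z^j))_{j\ne i}\big),\tag{2}$$
where $Z$ is a nondegenerate normal vector whose law does not depend on $x$. So $G(\pi)$ is smooth, and it and its derivative are bounded uniformly in $\pi$. The range of $G$ is therefore precompact in $\mathcal H$.

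(c) For bounded matrix functions $B_{ij}$ of the signal profile, let
$$(T_Bv)^i=\sum_{j\ne i}\mathbb E[B_{ij}v^j(\theta^j)\mid\theta^i].$$
The kernels of $T_B$ are bounded by multiples of the $f_{ij}$, which are square integrable. So $T_B$ is Hilbert–Schmidt. If $B_m\to B$ boundedly and in measure, then $T_{B_m}\to T_B$ in norm. Each $G'(\pi)$ has this form.

By (a) and (b), along a subsequence $\pi_m\to\pi=G(\pi)$. By (a) and (c), $S_mG'(\pi_m)\to L:=G'(\pi)$ in norm. Under norm convergence of compact operators, each nonzero eigenvalue of the limit is a limit of eigenvalues (Kato, *Perturbation Theory for Linear Operators*, IV.3.5). So $L$ has no real eigenvalue above one.

Differentiate $\pi=G(\pi)$ in $x$, using (2). The derivative $\dot\pi\in\mathcal H$ satisfies
$$\dot\pi=\rho L\dot\pi .$$
Since $1/\rho$ is not an eigenvalue, $\pi$ is constant.

Let $Q$ subtract the mean from a function. Put $\bar\pi_m=\pi_m-Q\pi_m$ and $v_m=Q\pi_m/\|Q\pi_m\|$. Since $S_mG(\bar\pi_m)$ is constant,
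$$v_m=QS_mT_{B_m}v_m,\qquad T_{B_m}=\int_0^1G'(\bar\pi_m+sQ\pi_m)\,ds .$$
Again $S_mT_{B_m}\to L$ in norm. As $L$ is compact, a subsequence of $v_m$ converges to a unit vector $v$ with mean zero and $v=QLv$.

Because $\pi$ is constant, $L$ is a constant matrix $D$ times the Gaussian conditional expectation operator. That operator multiplies the $k$-th Hermite polynomial by $\rho^k$. Some Hermite coefficient $v_{(k)}$ of $v$ with $k\ge1$ is nonzero, and it satisfies $v_{(k)}=\rho^kDv_{(k)}$. The constant function $v_{(k)}$ is then an eigenfunction of $L$ with eigenvalue $\rho^{-k}>1$, a contradiction. ∎

**Lemma 4.** *If $\pi^*$ is unstable, there is $r>0$ such that $\mathbb P[\|z_t-\pi^*\|\le r\text{ for all large }t]=0$.*

*Proof. Step 1: an expanding cone.* Put $L=F'(\pi^*)$ and $U=L-\mathrm{Id}$. Split $\mathcal H$ into the spectral subspace $\mathcal H_u$ of the finitely many eigenvalues of $L$ with real part above one, and the complementary spectral subspace $\mathcal H_s$. Choose $\alpha>0$ so that the eigenvalues of $U$ on $\mathcal H_u$ have real parts above $4\alpha$.

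Use the equivalent norm $|w|=|w_u|+|w_s|$, where
$$|w_u|=\sup_{t\ge0}e^{4\alpha t}\|e^{-tU}w_u\|,\qquad |w_s|=\sup_{t\ge0}e^{-\alpha t/2}\|e^{tU}w_s\| .$$
For small $\gamma>0$, the map $\mathrm{Id}+\gamma U=e^{\gamma U}+O(\gamma^2)$ multiplies $|w_u|$ by at least $1+3\alpha\gamma$ and $|w_s|$ by at most $1+\alpha\gamma$. So $V(w)=|w_u|-|w_s|$ satisfies
$$V\big(w+\gamma(Uw+q)\big)\ge(1+2\alpha\gamma)V(w)+\gamma(\alpha|w|-|q|).\tag{3}$$

Fix $v\in\mathcal H_u$ with $|v|=1$. It lies in the range of $L$, so it is bounded. Choose $r\in(0,1)$ such that
$$|F(z'/d)-F(z/d)-L(z'-z)|\le\alpha|z'-z|\tag{4}$$
whenever $\|z-\pi^*\|,\|z'-\pi^*\|\le2r$ and $\|1/d-1\|_\infty\le r$.

Let $\Omega_m$ be the event that $\|z_t-\pi^*\|\le r$ and $\|1/d_t-1\|_\infty\le r$ for all $t\ge m$. If the lemma fails, some $\Omega_m$ has positive probability, by Lemma 2. By Lévy's zero-one law, for every $\zeta>0$ there are then histories of arbitrarily large length $t_0$ after which $\Omega_{t_0}$ has probability at least $1-\zeta$. Condition on such a history.

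*Step 2: a twin process.* Put $\delta_t=K\sqrt{t_0}/t$, with $K$ chosen below. Run a second process from the same history and with the same future signals. Let $z_t'$ be computed from its own history. Its players use
$$\pi'_t=(z'_t+\delta_tv)/d_t$$
when $\|1/d_t-1\|_\infty\le r$, and the ordinary rule otherwise.

At any given history, the two rules give each action profile probabilities whose ratio is $1+O(\delta_t)$, provided $t_0\ge K^2$. The one-period likelihood ratio has mean one, so its second moment is at most $1+C\delta_t^2$. Since $\sum_{t\ge t_0}\delta_t^2\le2K^2$, the law of the twin's history has a density with respect to the original law whose second moment is at most $e^{2CK^2}$.

By Cauchy–Schwarz, both histories lie in $\Omega_{t_0}$ with probability at least
$$1-\zeta-e^{CK^2}\sqrt\zeta.\tag{5}$$

*Step 3: the twins separate.* Let $\hat N_t$ be the twin's martingale from Lemma 2 minus that of the original process. It has bounded increments in $\mathcal H$. Apply Doob's inequality on the blocks $[2^kt_0,2^{k+1}t_0]$. This gives a constant $C_1$, independent of $K$ and $t_0$, such that with probability at least $3/4$,
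$$|\hat N_t|/t\le C_1/\sqrt{t_0}\quad\text{for all }t\ge t_0.\tag{6}$$

Put $Y_t=z'_t+\delta_tv-z_t-\hat N_t/t$. Since $t\delta_t$ is constant,
$$Y_{t+1}=Y_t+\frac{UY_t+q_t}{t+1},\qquad q_t=F(\pi'_t)-F(\pi_t)-LY_t .$$
Suppose (6) holds, both histories lie in $\Omega_{t_0}$, and $t_0$ is large given $K$. Then $Y_t$ is bounded. By (4), $|q_t|\le\alpha|Y_t|+C_2/\sqrt{t_0}$, with $C_2>0$ independent of $K$ and $t_0$.

Choose $K=C_2/\alpha$. As $V(Y_{t_0})=K/\sqrt{t_0}$, induction using (3) gives
$$V(Y_{t+1})\ge\Big(1+\frac{\alpha}{t+1}\Big)V(Y_t).$$
Thus $Y_t$ is unbounded, which is impossible. So both histories lie in $\Omega_{t_0}$ with probability at most $1/4$. This contradicts (5) for small $\zeta$. ∎

*Proof of Proposition 2.* By Proposition 1 and Lemma 3, convergence to a signal-dependent profile almost surely implies that $z_t$ converges to an unstable fixed point. Since $\mathcal H$ is separable, countably many of the open balls from Lemma 4 cover all unstable fixed points. For each ball, remaining in it eventually has probability zero. ∎

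## 8. Proof of Proposition 3

### A criterion for learnability

Call a game *modular* if each action is a list of components and each utility is a sum of terms, each involving at most one component of each player's action.

In a modular game, logit choice selects a player's components independently, and expected payoffs depend only on the marginal distributions of the components. We therefore describe strategies by their component marginals, and payoffs component by component. Formula (1) and Lemma 2 remain valid.

A profile $\tau$ is *componentwise regular* if conditions (i) and (ii) hold for each component separately. Different components may have cutoffs at the same location.

Let $g_k(\theta;\Delta)$ be the gain at cutoff $k$ when each cutoff $l$ of the opponents is displaced by $\Delta_l$. The *response matrix* gives the first-order reaction of best-reply cutoffs:
$$M_{kl}=-\frac{\partial g_k(\theta_k;0)/\partial\Delta_l}{g_k'(\theta_k)} .$$
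It is zero if $k$ and $l$ have the same owner. If their owners are $i\ne j$, then
$$M_{kl}=\frac1{g'_k(\theta_k)}\int D_{kl}(\theta^{-ij})\,f(\theta_k,\theta_l,\theta^{-ij})\,d\theta^{-ij}.\tag{7}$$
Here $D_{kl}$ is the change in the gain from $a_k^+$ over $a_k^-$ when $a_l^-$ is replaced by $a_l^+$ and the remaining players follow $\tau$.

**Lemma 5.** *Let $\tau$ be componentwise regular in a modular game, with $M$ nilpotent, and let $\varepsilon>0$. For all large $\beta$, and all sufficiently small meshes given $\beta$, learning converges with positive probability to a profile whose component marginals are within $\varepsilon$ of $\tau$ in $L^1$.*

*Proof. Step 1: estimates.* Take a compact interval $J\subset(0,1)$ with all cutoffs in its interior, and put
$$\|v\|_*=\int_J|v|+\operatorname*{ess\,sup}_{\theta\notin J}|v(\theta)| .$$
Strategy profiles form a complete convex set in this norm.

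The map $\Gamma$ is affine in each player's strategy. Write $\Gamma'(\sigma)v$ for its derivative at a profile $\sigma$ in a bounded direction $v$. Player $i$'s entries are bounded by $C\sum_{j\ne i}\int f_{ij}(\theta,\theta')|v^j(\theta')|\,d\theta'$. Their $\theta$-derivatives obey the same bound with $\int|\partial_if|\,d\theta^{-ij}$ in place of $f_{ij}$.

Split these integrals into $J$ and its complement. Lemma 1(a) and Assumption 2 give
$$\|\Gamma'(\sigma)v\|_\infty+\sup_J\Big|\frac{d}{d\theta}\Gamma'(\sigma)v\Big|\le C\|v\|_* .\tag{8}$$
Integrating along a segment, the same bound holds for $\Gamma(\sigma)-\Gamma(\tau)$ with $v=\sigma-\tau$. The same splitting, Assumption 2 and dominated convergence give
$$\big|\big(\Gamma'(\sigma)v-\Gamma'(\tau)v\big)(\theta_k)\big|\le o(1)\|v\|_*\quad\text{as }\|\sigma-\tau\|_*\to0.\tag{9}$$

*Step 2: the derivative concentrates at the cutoffs.* Put $\Psi=\Lambda\circ S\circ\Gamma$, and define bounded linear functionals
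$$\ell_k(v)=-\big\langle e_k,(\Gamma'(\tau)v)(\theta_k)\big\rangle\big/g_k'(\theta_k).$$
We claim that for each $\eta>0$ there is $r>0$ such that, for large $\beta$, then small mesh, and $\|\sigma-\tau\|_*\le r$,
$$\Big\|\Psi'(\sigma)v+\sum_k\ell_k(v)\varphi_ke_k\Big\|_*\le\eta\|v\|_*\quad\text{for all bounded }v.\tag{10}$$
Here $\varphi_k$ is a probability density, depending on $\sigma$, supported in $J$ and within $\eta$ of $\theta_k$.

To prove this, start from $\Psi'(\sigma)v=\Lambda'(S\Gamma(\sigma))\,S\Gamma'(\sigma)v$. Let $I_k=[\theta_k-\delta,\theta_k+\delta]$. Choose $\delta$ small and then $r$ small. By regularity and (8), there is $c_0>0$ such that the payoffs $\Gamma(\sigma)$ of each component have three properties:

- At distance at least $\delta/2$ from the component's cutoffs, the action prescribed by $\tau$ leads by $c_0$.
- On $I_k$, both $a_k^-$ and $a_k^+$ lead all remaining actions by $c_0$.
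- The gain $g=\langle e_k,\Gamma(\sigma)\rangle$ is below $-c_0$ and above $c_0$ at the respective ends of $I_k$. On $I_k$, the ratio $g'/g_k'(\theta_k)$ is as close to one as desired.

Let the mesh $h$ be below $\delta/2$. Outside the component's intervals $I_k$, averaging preserves the lead. So there $\Lambda'(S\Gamma(\sigma))=O(\beta e^{-\beta c_0})$ uniformly.

On $I_k$, averaging changes $\Gamma(\sigma)$ by $O(h)$. With $\lambda(x)=1/(1+e^{-x})$, this gives
$$\Lambda'(S\Gamma(\sigma))=\beta\lambda'(\beta g)\,e_ke_k^\top+O(\beta e^{-\beta c_0}+\beta^2h).$$
By a change of variable, $\int_{I_k}\beta\lambda'(\beta g)$ is as close to $1/g'_k(\theta_k)$ as desired for large $\beta$. By (8) and (9), on $I_k$,
$$\big|\langle e_k,S\Gamma'(\sigma)v\rangle+g_k'(\theta_k)\ell_k(v)\big|\le\big(O(\delta)+o(1)\big)\|v\|_* ,$$
where $o(1)$ vanishes with $r$. Taking $\varphi_k$ proportional to $\beta\lambda'(\beta g)1_{I_k}$ proves (10).

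*Step 3: a contraction.* By (7) and Assumption 2, $\ell_k(\varphi_le_l)\to-M_{kl}$ as $\eta\to0$, uniformly over the admissible densities. Hence
$$|\ell(\Psi'(\sigma)v)-M\ell(v)|\le o(1)\|v\|_*\quad\text{as }\eta\to0 .$$
Since $M$ is nilpotent, some norm satisfies $|Mq|_M\le|q|_M/4$. Choose $\nu>0$ such that $\nu\|\sum_kq_k\varphi_ke_k\|_*\le|q|_M/4$ for all $q$ and all densities on $J$. Define the equivalent norm
$$\|v\|_\circ=|\ell(v)|_M+\nu\|v\|_* .$$
For small $\eta$, (10) yields
$$\|\Psi'(\sigma)v\|_\circ\le\tfrac12|\ell(v)|_M+o(1)\|v\|_*\le\tfrac12\|v\|_\circ.\tag{11}$$

Moreover, $\|\Psi(\tau)-\tau\|_*\to0$ as $\beta\to\infty$ and $h\to0$. Indeed, by (i), convergence is uniform outside any neighborhood of the cutoffs.

So, for large $\beta$ and then small mesh, $\Psi$ is a contraction of a small closed ball of profiles around $\tau$ into itself. It has a fixed point $\sigma^*$ with $\|\sigma^*-\tau\|_1<\varepsilon$.

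*Step 4: learning reaches it.* Put $\pi^*=S\Gamma(\sigma^*)$. By (1), $F$ is $C^1$ and Lipschitz on $L^\infty$, and
$$F'(\pi^*)^{m+1}=S\Gamma'(\sigma^*)\,\Psi'(\sigma^*)^m\,\Lambda'(\pi^*).$$
By (8) and (11), $F'(\pi^*)$ has spectral radius at most $1/2$ on $L^\infty$. So there are an equivalent norm $|\cdot|$ and $R>0$ such that $|F(\pi)-\pi^*|\le\frac34|\pi-\pi^*|$ whenever $|\pi-\pi^*|\le R$.

Fix a small $\zeta>0$ and then a large $t_0$. If the players followed $\sigma^*$ for $t_0$ periods, Lemma 2 would give $\|z_{t_0}-\pi^*\|_\infty<\zeta$ and $\|d_{t_0}-1\|_\infty<\zeta$ with positive probability. Logit choice has full support, so this event also has positive probability under learning.

Conditional on it, by Lemma 2, with probability at least $1/2$ the quantity $\|N_t\|_\infty/t+\|d_t-1\|_\infty$ stays below $3\zeta$ for all $t\ge t_0$ and tends to zero. Suppose it does, and put $y_t=z_t-N_t/t$. Then
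$$y_{t+1}=\frac{ty_t+F(\pi_t)}{t+1}.$$
While $|y_t-\pi^*|\le R$, the error $\kappa_t=|F(\pi_t)-F(y_t)|$ is at most a constant times that quantity, so $\kappa_t\le R/4$. Also
$$|y_{t+1}-\pi^*|\le\Big(1-\frac1{4(t+1)}\Big)|y_t-\pi^*|+\frac{\kappa_t}{t+1}.$$
Hence $y_t$ stays in the ball, $\kappa_t\to0$, and $y_t\to\pi^*$. Thus $\sigma_t\to\sigma^*$. ∎

### Two loops with different gains

Fix a player $i$, a signal $y$, and an upper event $E$ with thresholds $c_j$. Move $y$ slightly. To keep $\mathbb P[\theta^i>y\mid\theta^j=c_j]$ constant, $c_j$ must move at the rate
$$b_j=\frac{f_{ij}(y,c_j)}{\partial_{c_j}\mathbb P[\theta^i>y\mid\theta^j=c_j]} .$$
To keep the probability $H$ of $E$ constant in turn, player $i$'s signal must move at the rate
$$\kappa_i(y,E)=-\frac{\sum_jb_j\,\partial_{c_j}H(y,c)}{\partial_yH(y,c)} .$$
This *loop gain* is well defined by Lemma 1(b). It is unchanged if signals are expressed in normal scores.

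**Lemma 6.** *If $\kappa_i(y,E)$ is independent of $E$ for every $i$ and $y$, then $f$ is symmetric Gaussian.*

*Proof.* Let $C(x,y)=\mathbb P[\theta^j\le x,\theta^i\le y]$. By Lemma 1(b), this copula is $C^2$ in the open square, with $C_{xx},C_{yy}<0<C_{xy}$. Directly from the definition,
$$\kappa_i(y,\{\theta^j>x\})=\frac{C_{xy}^2}{C_{xx}C_{yy}}=\kappa_j(x,\{\theta^i>y\}).$$
By hypothesis this ratio depends on neither $x$ nor $y$. It is also the same for any two pairs of players with a common member. So all loop gains equal one constant $1/\rho^2$, with $\rho>0$, and every pair's copula solves
$$C_{xx}C_{yy}=\rho^2C_{xy}^2.\tag{12}$$
The Gaussian copula $C^r$ with correlation $r\in(0,1)$ solves (12) with $r$ in place of $\rho$, because in normal scores both rates equal $1/r$.

Consider two such copulas $C$ and $\tilde C$ solving (12) with parameters $r<\tilde r$, where $r\le1$. We claim that $C\le\tilde C$.

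Copulas agree on the boundary of the square, so otherwise $C-\tilde C$ has a positive interior maximum. At that point put
$$p=(\tilde C-C)_{xx},\quad q=(\tilde C-C)_{yy},\quad a=-\tilde C_{xx},\quad b=-\tilde C_{yy}.$$
The second-order condition gives $p,q\ge0$ and $C_{xy}-\tilde C_{xy}\le\sqrt{pq}$. But
$$C_{xy}=\frac{\sqrt{(a+p)(b+q)}}{r}\ge\frac{\sqrt{ab}+\sqrt{pq}}{r}>\tilde C_{xy}+\sqrt{pq}.$$
This proves the claim.

If $\rho\ge1$, the claim gives $C^r\le C$ for every $r<1$. Then $C(\frac12,\frac12)=\frac12$, which is impossible with a positive density. So $\rho<1$, and $C^r\le C\le C^{r'}$ whenever $r<\rho<r'<1$. Hence $C=C^\rho$.

Now use normal scores, and let $E$ involve all opponents of $i$. Since $b_j=1/\rho$, the equation $\kappa_i=1/\rho^2$ reads
$$\partial_yH+\rho\sum_j\partial_{c_j}H=0 .$$
So $H(y,c)=H(0,c-\rho y\mathbf 1)$. That is, $x^{-i}-\rho x^i\mathbf 1$ is independent of $x^i$. The joint density $\phi$ of the scores therefore satisfies
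$$\Big(\partial_i+\rho\sum_{j\ne i}\partial_j\Big)\log\phi=-x^i\qquad\text{for all }i.$$
Thus $\nabla\log\phi=-\Sigma^{-1}x$, where $\Sigma$ has ones on the diagonal and $\rho$ elsewhere. ∎

### An anchor

A *switch* with cutoff $\theta^\circ$ and *driver* $X$ is a component with values $0$ and $1$. The driver is a function of the opponents' actions. Under the profile being constructed, the switch is on exactly when its owner's signal exceeds $\theta^\circ$. It pays zero when off. When on, it pays $X$ minus the expectation of $X$ under that profile, given the signal $\theta^\circ$.

Every driver below equals the indicator of an upper event when the profile is followed. By Lemma 1(b), every switch then satisfies (i) and (ii).

**Lemma 7.** *If $f$ is not symmetric Gaussian, there is a modular game of switches with a componentwise regular profile and $M^4=0$. At least two players own switches. If $n=2$, each owns exactly two.*

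*Proof.* By Lemma 6 there are $i,y,E_1,E_2$ whose loop gains $\kappa_m=\kappa_i(y,E_m)$ differ. Choose $\mu\in\mathbb R$ with
$$(1-\mu)\kappa_1+\mu\kappa_2=0 .$$
Introduce the following switches.

- Player $i$ has switches $r_1,r_2$, both with cutoff $y$.
- For $m=1,2$ and each threshold $c_j$ of $E_m$, player $j$ has a switch $s_{mj}$ with cutoff $c_j$ and driver $(1-\mu)r_1+\mu r_2$.
- The driver of $r_m$ is $\prod_js_{mj}$.

Under this profile the drivers equal $1\{\theta^i>y\}$ and $1_{E_m}$, respectively.

Start from any displacement of the cutoffs, and put $w=(1-\mu)\Delta r_1+\mu\Delta r_2$. After one application of $M$, $\Delta s_{mj}=b_jw$. After two, $\Delta r_m=\kappa_mw$, so the new value of $w$ is zero. Therefore all $\Delta s_{mj}$ vanish from the third application on, and all $\Delta r_m$ from the fourth. ∎

*Proof of the Corollary.* Sufficiency is Proposition 2. For necessity, apply Lemma 5 to the game of Lemma 7. A profile sufficiently close in $L^1$ to a signal-dependent profile is signal-dependent. ∎

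### Stabilizing an arbitrary regular equilibrium

*Proof of Proposition 3.* Let $M$ be the response matrix of $\tau$ in the given game. Extend each $u^i$ multilinearly. Enlarge player $i$'s action by her anchor switches from Lemma 7 and, for each of her cutoffs $k$, by two further switches with cutoff $\theta_k$: a *marker* $m_k$ and an *amplifier* $p_k$.

For a large number $K$, define
$$\bar a^j=\tau^j(0+)+\sum_km_ke_k,\qquad \hat a^j=a^j-\frac1K\sum_k(p_k-m_k)e_k ,$$
where the sums run over $j$'s cutoffs. If everyone follows $\tau$ and the prescribed cutoffs, both vectors equal $\tau^j(\theta^j)$ almost everywhere.

Player $i$'s payoffs are as follows.

- Her original component pays $u^i(a^i,\hat a^{-i})$.
- Her anchor switches have the drivers of Lemma 7.
- The driver $X_k$ of her marker $m_k$ is any anchor switch of another player.
- The driver of her amplifier $p_k$ is
$$X_k+K\lambda_k\big[u^i(e_k,\hat a^{-i})-u^i(e_k,\bar a^{-i})\big],$$
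where $\lambda_k$ is the slope of the marker's expected gain at $\theta_k$, divided by $g'_k(\theta_k)$.

Her utility is the payoff of the original component plus $\eta>0$ times the payoffs of her switches. Choosing $K$ large and then $\eta$ small makes this an $\varepsilon$-copy. The factor $\eta$ affects neither regularity nor the response matrix.

The game is modular, because $\bar a^j$ and $\hat a^j$ are sums of functions of single components. Under the prescribed profile, the bracket vanishes and the original components have their original expected payoffs. So the profile is componentwise regular.

Let $\Delta$, $\Delta m$ and $\Delta p$ be the displacements of the original, marker and amplifier cutoffs. To first order, $\bar a$ acts on expected payoffs like $\tau$ displaced by $\Delta m$. Likewise, $\hat a$ acts like $\tau$ displaced by
$$\hat\Delta=\Delta-(\Delta p-\Delta m)/K .$$
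Let primes denote displacements after one application of the copy's response matrix. By the choice of $\lambda_k$,
$$\Delta'=M\hat\Delta,\qquad \Delta p'=\Delta m'+K(M\hat\Delta-M\Delta m).$$
Consequently
$$\hat\Delta'=M\Delta m .$$

The anchor responds only to itself, so its displacements vanish from the fourth application on. The markers respond only to the anchor, so $\Delta m$ vanishes from the fifth. Then $\hat\Delta$ vanishes from the sixth, and $\Delta$ and $\Delta p$ from the seventh.

The copy's response matrix is therefore nilpotent, and Lemma 5 completes the proof. ∎
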